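# WHEN STATIONARY POLICIES SUFFICE IN TOTAL REWARD DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $(X,A(\cdot),p,r)$ be a Markov decision model in which (i) the state space $X$ and the action space $A$ are Borel spaces; (ii) the set $\Gamma=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a Borel map; (iii) $p(dz|x,a)$ is a Borel transition probability; (iv) the reward $r:\Gamma\to[-\infty,\infty)$ is Borel. No continuity or compactness is assumed.

A policy may randomize and may use the whole history. A *stationary* policy is a nonrandomized rule $a_t=\phi(x_t)$. We put $r^+=\max(r,0)$, $r^-=\min(r,0)$, and $c_t=c(x_t,a_t)$ for any function $c$ on $\Gamma$. The following condition is assumed throughout.

**CONDITION 1.1** (general convergence condition). For every $x\in X$,
$$u(x)=\sup_\pi \mathbb E^\pi_x\sum_{t\ge0}r_t^+<\infty .$$

Define
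$$w^\pi(x)=\mathbb E^\pi_x\sum_{t\ge0} r_t,\qquad v(x)=\sup_\pi w^\pi(x),\qquad s(x)=\sup_{\phi\ \text{stationary}}w^\phi(x),$$
$$P^af(x)=\int f(z)\,p(dz|x,a),\qquad T^af(x)=r(x,a)+P^af(x),\qquad Tf=\sup_aT^af .$$
The symbols $P^\phi,T^\phi$ refer to $a=\phi(x)$. The *defect* of an action is
$$d(x,a)=v(x)-T^av(x)\ge0,$$
with $d=0$ where $v=-\infty$. An action with zero defect is *conserving*.

Our starting point is the following pair of results.

**THEOREM FS** (Fainberg and Sonin [8, th. 2.1, 2.2]). *Let $X$ be countable. Then $s=Ts$. If $l$ is a finite positive function with $l\ge s$ and $P^al\le l$ for all $a$, then for every $\varepsilon>0$ some stationary $\phi$ satisfies $w^\phi\ge s-\varepsilon l$.*

One can always take $l=u+1$, and one can take $l=1$ when $r\le0$.

**THEOREM W** (van der Wal [19]). *Let $X$ be countable. If a conserving action exists at every state with $v(x)\le0$, then $s=v$.*

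Theorem FS reduces the existence of uniformly nearly optimal stationary policies to the equality $s=v$, but does not say when that equality holds. It fails already for one state with actions $a=1,2,\dots$ and rewards $-2^{-a}$, where $v=0$ and $s=-\infty$.

Many sufficient conditions are known. They include nonnegative rewards [3, 14], finite action sets or compactness assumptions [15, 16, 18], and strictly positive state-dependent costs with discrete transitions [4]. Feinberg [9] showed that in countable models nonstationary behaviour can be confined to part of the state space; see also the survey [11]. He also proved that randomization does not increase $s$ in Borel models [10]. The simplifying effect of transience in countable models is studied in [13]. We know of no earlier condition that is both necessary and sufficient.

This paper gives such conditions. For countable $X$ and finite $v$, stationary policies fail exactly when the model contains a *trap*, which generalizes the one-state example. For Borel $X$ we characterize the models in which they suffice for every initial distribution that integrates $u$ and $|v|$. We also describe the stationary value without reference to stationarity, and find where the loss from stationarity is largest.

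**2. Results.** Let first $X$ be countable and $v>-\infty$. A nonempty set $C\subseteq X$ is a *trap* if it has three properties.

(T1) There is a bounded function $h$, positive on $C$ and zero elsewhere, with $h(x)-P^ah(x)\le d(x,a)$ for all $x\in C$, $a\in A(x)$.

(T2) No nonempty $C'\subseteq C$ has at each of its states a conserving action with $p(C'|x,a)=1$.

(T3) For every policy and initial state, the following event has probability zero: $x_t\in C$ for all $t$, no state is visited infinitely often, and $\sum d_t<\infty$.

Informally, one cannot leave $C$ for free, rest in it, or drift to infinity inside it.

A state $x$ is *idle* if for every $\varepsilon>0$ there is a policy that, started at $x$, with probability greater than $1-\varepsilon$ returns to $x$ having accumulated $\sum|r_t|<\varepsilon$. Let $I$ be the set of idle states with $v(x)=0$.

**THEOREM 2.1.** *Let $X$ be countable and $v>-\infty$. The following are equivalent.*

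*(i) $s=v$.*

*(ii) For every $\varepsilon>0$ and every finite positive $l\ge v$ with $P^al\le l$ for all $a$, some stationary $\phi$ satisfies $w^\phi\ge v-\varepsilon l$.*

*(iii) The model has no trap.*

*(iv) $s=0$ on $I$.*

*(v) For every $\varepsilon>0$ there are a function $f$ and a stationary $\phi$ with $v-\varepsilon\le f\le v$ and $T^\phi f\ge f$.*

*Whether or not these conditions hold,*
$$\sup_{x\in X}\,(v(x)-s(x))=\sup_{x\in I}\,(-s(x)),\tag{2.1}$$
*where the right side is $0$ if $I$ is empty.*

Condition (v) involves one step only. The policy $\phi$ appearing in it need not be nearly optimal.

**COROLLARY 2.2.** *Let $X$ be finite and $v>-\infty$. Then $s\ne v$ if and only if there are $\kappa>0$ and a nonempty set $C$ satisfying (T2) such that*
$$d(x,a)\ge\kappa\,p(X\setminus C|x,a),\qquad x\in C,\ a\in A(x).$$

**PROOF.** Such a set is a trap with $h=\kappa 1_C$, since (T3) is automatic. Conversely, given a trap, take the set where $h$ is largest. Let $\kappa$ be the gap between the two largest values of $h$, or $\kappa=1$ if $h$ is constant. □

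For Borel $X$, states have to be replaced by measures (see example 5.2). Let $\mathcal M$ be the set of measures $\mu$ on $X$ with $\mu(X)\le1$ and $\int(u+|v|)\,d\mu<\infty$. For $\mu\in\mathcal M$ put
$$w^\pi(\mu)=\int w^\pi d\mu,\qquad V(\mu)=\int v\,d\mu,\qquad S(\mu)=\sup_{\phi\ \text{stationary}}w^\phi(\mu),\qquad D^\pi(\mu)=\mathbb E^\pi_\mu\sum_{t\ge0}d_t .$$

For a measure $\lambda$ on $\Gamma$, let $\lambda_X$ be its marginal on $X$ and let $\lambda p=\int p(\cdot|x,a)\,d\lambda$. A finite measure $\nu$ on $X$ is *idle* if for every $\varepsilon>0$ there is a finite measure $\lambda$ on $\Gamma$ with
$$\|(\nu-\lambda_X)^+\|+\|\lambda p-\lambda_X\|+\int|r|\,d\lambda\le\varepsilon,\tag{2.2}$$
where $\|\cdot\|$ is the total variation norm. An idle $\nu\in\mathcal M$ is *critical* if $v=0$ $\nu$-a.e.

Fix an initial measure and a function $c\ge0$ on $\Gamma$. A policy is *$c$-escaping* if there are a stopping time $\tau\le\infty$ and Borel sets $B_k\uparrow X$ such that, almost surely, $c_t=0$ for all $t\ge\tau$ and each $B_k$ is visited only finitely often before $\tau$.

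**THEOREM 2.3.** *In a Borel model the following are equivalent.*

*(a) $S(\mu)=V(\mu)$ for all $\mu\in\mathcal M$.*

*(b) $S(\nu)=0$ for every critical $\nu$.*

*(c) From every critical $\nu$ and for every $\varepsilon>0$ there is a $d$-escaping policy $\pi$ with $D^\pi(\nu)\le\varepsilon$.*

*(d) For every critical $\nu$ and every $\varepsilon>0$ there are a stationary $\phi$ and a universally measurable $g:X\to[0,\infty]$ with $\int g\,d\nu\le\varepsilon$ and $d(x,\phi(x))+P^\phi g(x)\le g(x)$ for all $x$.*

*Whether or not these conditions hold,*
$$\sup_{\mu\in\mathcal M}\,(V(\mu)-S(\mu))=\sup_{\nu\ \text{critical}}(-S(\nu)).\tag{2.3}$$

Applied to point masses, (a) gives $s=v$. The next two theorems describe what stationary policies can earn and what other policies add.

**THEOREM 2.4.** *For $\mu\in\mathcal M$, $S(\mu)$ is the supremum of $w^\pi(\mu)$ over all $|r|$-escaping policies.*

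The *occupation measure* of a policy is $m=\sum_t\mathbb P^\pi_\mu(x_t\in\cdot)$.

**THEOREM 2.5.** *Let $\mu\in\mathcal M$ and $\varepsilon>0$. There are a policy $\pi$ and a Borel set $C\subseteq\{v=0\}$, with first entry time $\tau$, such that $m$ is $\sigma$-finite outside $C$, the measure $\nu=\mathbb P^\pi_\mu(\tau<\infty,\ x_\tau\in\cdot)$ is critical, and*
$$\mathbb E^\pi_\mu\sum_{t<\tau}r_t\ge V(\mu)-\varepsilon,\qquad \mathbb E^\pi_\mu\sum_{t<\tau}d_t\le\varepsilon .$$

The same arguments give a sufficient condition that is easy to check.

**COROLLARY 2.6.** *Suppose that, for every critical $\nu$, a conserving action exists at $\nu$-almost every state. Then $S=V$ on $\mathcal M$. In particular this holds if a conserving action exists wherever $v(x)=0$.*

This extends theorem W to Borel models and weakens its hypothesis. (For countable $X$ and the last assertion, compare [9, 11].) It covers nonnegative rewards and finite action sets. It also covers every model with $r\le0$ in which $v<0$ outside a set of absorbing states with zero reward.

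The proofs have three stages. Theorems 2.4 and 2.5 come first. Theorem 2.3 is deduced from them. Theorem 2.1 then follows with the help of theorem FS.

Several devices are borrowed. Accounting by defects is the idea of thriftiness of Dubins and Savage [5]. Lemma 3.3 adapts the discounting arguments of [3, 15, 18]. Small running charges are used in [1]. Splitting an occupation measure into a $\sigma$-finite and an infinite part is a form of Hopf's decomposition; compare [6].

**3. Preliminary results.** A *strategic measure* is the law of the trajectory under some policy and initial distribution. We use the following standard facts.

(A) The strategic measures form a Borel set that is closed under mixtures. The conditional law of the future given the history up to a stopping time is almost surely strategic [7, 17].

(B) Integration against a Borel kernel and partial maximization over an analytic set preserve upper semianalyticity. A partial supremum that is less than $+\infty$ has a universally measurable $\varepsilon$-optimal selector. The selector can be taken exact on the set where the supremum is attained, and that set is universally measurable [2, prop. 7.47–7.50].

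(C) A universally measurable choice of a strategic measure for each initial state is realized by a universally measurable policy. For a fixed initial measure, such a policy agrees almost surely with a Borel policy, which is stationary if the original one is [20, prop. 3.1, remark 3.1]. We therefore use both kinds of policies freely.

These facts give the usual consequences. The functions $u,v$ are upper semianalytic, $Tv=v$, and $\sup_\pi w^\pi(\mu)=V(\mu)$ for $\mu\in\mathcal M$. The conditional expected reward from a stopping time $\tau$ onwards is at most $v(x_\tau)$. Also $r^++P^au\le u$, so $u(x_t)$ is a nonnegative supermartingale and
$$\mathbb E^\pi_\mu\Big[\sum_{t<\tau}r_t^++u(x_\tau)1_{\{\tau<\infty\}}\Big]\le\int u\,d\mu .\tag{3.1}$$
Finally, for a Borel cost $c:\Gamma\to[0,\infty]$, the minimal expected total cost $J$ is lower semianalytic and satisfies $J=\inf_a(c+P^aJ)$ [2, ch. 9].

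Throughout this section $\mu\in\mathcal M$.

**LEMMA 3.1.** *For any policy $\pi$ the following hold.*

*(i) If $\mathbb E\sum_{t<n}d_t<\infty$, then the law of $x_n$ belongs to $\mathcal M$ and*
$$\mathbb E\sum_{t<n}r_t+\mathbb Ev(x_n)=V(\mu)-\mathbb E\sum_{t<n}d_t .\tag{3.2}$$

*(ii) $D^\pi(\mu)\le V(\mu)-w^\pi(\mu)$.*

*(iii) If $D^\pi(\mu)<\infty$, then $v(x_t)$ converges almost surely.*

**PROOF.** Positive parts are integrable by (3.1). If $v(x_t)$ is integrable, then $\mathbb Er_t+\mathbb Ev(x_{t+1})=\mathbb Ev(x_t)-\mathbb Ed_t$. Induction gives (i).

For (ii) we may assume $w^\pi(\mu)>-\infty$. Then $\mathbb Ev(x_n)\ge\mathbb E\sum_{t\ge n}r_t>-\infty$ for every $n$. So (3.2) holds and gives (ii).

For (iii), the martingale $\sum_{t<n}(r_t+d_t)+v(x_n)$ has positive parts bounded in $L^1$, so it converges almost surely. The series $\sum r_t^+$ and $\sum d_t$ converge. Hence $v(x_n)+\sum_{t<n}r_t^-$ converges to a finite limit. Since $v(x_n)\le u(x_n)$ is almost surely bounded above, $\sum r_t^-$ converges, and so does $v(x_n)$. □

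**LEMMA 3.2.** *For every $\varepsilon>0$ there is a policy with $w^\pi(\mu)\ge V(\mu)-\varepsilon$ under which $v(x_t)\to0$ almost surely.*

**PROOF.** Take a policy whose reward is at least $V(\mu)-\eta$. Its total defect is at most $\eta$. Let $Z_n$ be its conditional expected reward from time $n$ on. Then $Z_n\le v(x_n)$, and $\mathbb E(v(x_n)-Z_n)\le\eta$ by (3.2). Therefore, for large $n$,
$$\mathbb E|v(x_n)|\le\eta+\mathbb E\sum_{t\ge n}|r_t|\le2\eta .$$

Concatenate finite blocks of this kind with $\eta=\varepsilon2^{-k}$, $k\ge1$, each chosen for the law at the end of the preceding block. The resulting policy has $D^\pi(\mu)\le\varepsilon$, and $v(x_t)\to0$ in $L^1$ along the ends of the blocks. Now apply (3.2) and lemma 3.1(iii). □

**LEMMA 3.3.** *If $\pi$ follows a stationary policy $\phi$ from some fixed time on, then $w^\pi(\mu)\le S(\mu)$.*

**PROOF.** Assume that $w^\pi(\mu)>-\infty$ and that $\phi$ is Borel. Put $g(x)=\mathbb E^\phi_x\sum r_t^-$. Then $g\le0$, $T^\phi g\ge g$, and
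$$b_n:=\mathbb E^\pi_\mu\Big[\sum_{t<n}r_t+g(x_n)\Big]\longrightarrow w^\pi(\mu).$$

Fix $\kappa\in(0,1)$. The function $\Psi(y)=y-\kappa(1+y^+)$ is increasing. Define
$$f_0=g,\qquad f_{k+1}=\max\{g,\Psi(Tf_k)\}.$$
These functions are upper semianalytic, increase with $k$, and do not exceed $u$. Their limit $f$ satisfies $f\le\max\{g,\Psi(Tf)\}$. Since $f_{k+1}\ge T^af_k-\kappa(1+u)$ for every $a$,
$$\int f\,d\mu\ge b_n-\kappa n\int(1+u)\,d\mu .\tag{3.3}$$

On $\{f>g\}$ we have $Tf\ge f+\kappa(1+f^+)$. There let $\theta$ be a $\kappa$-optimal selector for $Tf$. On $\{f=g\}$ let $\theta=\phi$; there $T^\phi f\ge g=f$ and $f^+=0$. Thus $T^\theta f\ge f+\kappa f^+$ everywhere. Iterating,
$$\int u\,d\mu\ \ge\ \mathbb E^\theta_\mu\Big[\sum_{t<k}r_t+f(x_k)\Big]\ \ge\ \int f\,d\mu+\kappa\sum_{t<k}\mathbb E^\theta_\mu f^+(x_t).$$
Hence $\mathbb E^\theta_\mu f^+(x_k)\to0$, and so $w^\theta(\mu)\ge\int f\,d\mu$. In (3.3) let $\kappa\to0$ and then $n\to\infty$. □

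For given $\mu$ and $\pi$, call a set *transient* if it is covered by countably many Borel sets, each of which is almost surely visited finitely often. A Borel set on which $m$ is $\sigma$-finite is transient. The next lemma gives a converse after a small change of policy.

**LEMMA 3.4.** *Let $c\ge0$ be Borel, let $\mathbb E^\pi_\mu\sum c_t<\infty$, and let $Y$ be a transient Borel set. For every $n$ and $\varepsilon>0$ there are a policy $\pi'$ that agrees with $\pi$ before time $n$, and a Borel function $\delta$ that is positive on $Y$ and zero elsewhere, such that*
$$\mathbb E^{\pi'}_\mu\sum_t\big(c_t+\delta(x_t)\big)\le\mathbb E^\pi_\mu\sum_tc_t+\varepsilon .$$

**PROOF.** We may assume $\mu(X)=1$. Take Borel sets $B_k\uparrow Y$, each almost surely visited finitely often. Let $\mathcal T$ be the Borel set of strategic measures under which this is true of every $B_k$. Write $K(\sigma,c)=\mathbb E^\sigma_\mu\sum c_t$.

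Starting from $\pi_0=\pi$ and $c^0=c$, we construct policies $\pi_k$ with laws in $\mathcal T$, Borel sets $G_k\subseteq B_k$, and costs $c^k=c^{k-1}+\delta_k1_{G_k}$ with $0<\delta_k\le2^{-k}$. The policy $\pi_k$ will agree with $\pi_{k-1}$ before time $n+k$, and
$$K(\pi_k,c^k)\le K(\pi_{k-1},c^{k-1})+\varepsilon2^{-k},\tag{3.4}$$
$$\mathbb P_\mu^{\pi_{k-1}}(x_t\in B_k\setminus G_k\text{ for some }t\le k)\le2^{-k}.\tag{3.5}$$

Let $J(y)$ be the infimum of the expected total $c^{k-1}$-cost over the members of $\mathcal T$ that start at $y$. By (A), $J(x_t)<\infty$ almost surely under $\pi_{k-1}$. By (B), on $\{J<\infty\}$ we can measurably select $Q_y\in\mathcal T$ that starts at $y$ and costs at most $J(y)+\eta$, where $\eta=\varepsilon2^{-k-2}$.

For each such $y$,
$$Q_y(x_t\in B_k\text{ for some }t\ge N)\to0\qquad(N\to\infty).$$
So there are $N\ge1$ and a Borel set $G_k\subseteq B_k\cap\{J<\infty\}$ such that this probability is at most $1/2$ on $G_k$, and (3.5) holds.

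The policy $\pi_k$ follows $\pi_{k-1}$ until the first visit to $G_k$ at or after time $n+k$. If that visit is at $y$, it switches to $Q_y$. It switches afresh in the same way whenever it is in $G_k$ at least $N$ steps after the latest switch.

The $j$-th switch occurs with probability at most $2^{1-j}$. So there are almost surely finitely many switches, and the law of $\pi_k$ is in $\mathcal T$. The expected number of visits to $G_k$ is at most $n+k+2N$.

Each switch replaces a continuation in $\mathcal T$, which costs at least $J(y)$, by one that costs at most $J(y)+\eta$. Hence the policy that makes only the first $j$ switches costs at most $K(\pi_{k-1},c^{k-1})+2\eta$. It agrees with $\pi_k$ before time $jN$, so $K(\pi_k,c^{k-1})$ obeys the same bound. A sufficiently small $\delta_k$ now gives (3.4).

The policies $\pi_k$ stabilize on each finite time interval. Let $\pi'$ be their limit and put $\delta=\sum_k\delta_k1_{G_k}$. The required inequality follows from (3.4) and monotone convergence. By (3.5), $\pi'$ almost surely never visits $Y\setminus\bigcup G_k$, so we may redefine $\delta=1$ on that set. □

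Call $\pi$ *settled* if there are a transient Borel set $Y$ and a stationary $\psi$ such that, almost surely, $a_t=\psi(x_t)$ whenever $x_t\notin Y$.

**LEMMA 3.5.** *Let $c\ge0$ be universally measurable and let $\mathbb E^\pi_\mu\sum c_t<\infty$.*

*(i) If $\pi$ is stationary, then it is $c$-escaping.*

*(ii) Let $\pi$ be settled or $c$-escaping, and let $\mu_n$ be the law of $x_n$. For every $n$ and $\varepsilon>0$ there is a stationary $\phi$ with*
$$\mathbb E^\phi_{\mu_n}\sum_{t\ge0}c_t\le\mathbb E^\pi_\mu\sum_{t\ge n}c_t+\varepsilon .$$

**PROOF.** Replace $c$ by a Borel majorant that almost surely agrees with it along the trajectory of $\pi$. We may also take $\pi$ Borel.

(i) Put $f(x)=\sum_{i\ge0}2^{-i-1}\mathbb E^\pi_xc_i$. Then $\mathbb E^\pi_\mu\sum_tf(x_t)\le\mathbb E^\pi_\mu\sum_t c_t<\infty$. Let $\tau$ be the first entry time of $\{f=0\}$, and let $B_k=\{f\ge1/k\}\cup\{f=0\}$.

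(ii) Suppose first that $\pi$ is settled, with $\psi$ Borel. The process shifted by $n$ is strategic and settled, so we may take $n=0$. Raise $c(x,a)$ to $+\infty$ when $x\notin Y$ and $a\ne\psi(x)$. This does not change the cost of $\pi$.

Take $\delta$ from lemma 3.4, and let $J$ be the minimal cost for $c+\delta$. Then
$$\int J\,d\mu\le\mathbb E^\pi_\mu\sum c_t+\varepsilon,\qquad J=\delta+\inf_a(c+P^aJ).$$
On $Y$, choose $\phi(x)$ within $\delta(x)$ of the infimum. Outside $Y$, the infimum is attained by $\phi=\psi$. Thus $c+P^\phi J\le J$, and by iteration the cost of $\phi$ is at most $J$.

Now let $\pi$ be $c$-escaping, with stopping time $\tau$. Let $R$ be the set of states from which some policy has total cost zero. By (A), $R$ is analytic and $x_t\in R$ almost surely for all $t\ge\tau$. The set
$$\{(x,a)\in\Gamma:\ c(x,a)=0,\ p(R|x,a)=1\}$$
is analytic, and its projection contains $R$. Let $\psi$ be a universally measurable selector of it.

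Modify $\pi$ so that it follows $\psi$ from the first time $t\ge n$ at which $x_t\in R$. This does not increase the cost. A trajectory on which the modification occurs stays in $R$ afterwards. On almost every other trajectory $\tau=\infty$, so each $B_k$ is visited finitely often. Hence the process from time $n$ on is settled, with $Y$ a Borel superset of $X\setminus R$ that differs from it by a set almost surely never visited. The first case applies. □

**LEMMA 3.6.** *Let $w^\pi(\mu)>-\infty$. There is a Borel set $C$ such that $m$ is $\sigma$-finite outside $C$ and takes only the values $0$ and $\infty$ on subsets of $C$. Every finite measure $\nu\ll m$ carried by $C$ is idle.*

**PROOF.** Let $m_t$ be the law of $x_t$, let $\bar m=\sum2^{-t}m_t$, and put
$$C=\Big\{\sum_t\frac{dm_t}{d\bar m}=\infty\Big\}.$$
The first two assertions are immediate.

Let $\lambda$ be $N^{-1}$ times the sum of the laws of $(x_t,a_t)$ over $t<n$. Then
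$$\|\lambda p-\lambda_X\|\le\frac2N,\qquad\int|r|\,d\lambda\le\frac1N\,\mathbb E^\pi_\mu\sum|r_t|,$$
and the last expectation is finite. For fixed $N$, the density of $\lambda_X$ increases to infinity on $C$ as $n\to\infty$. So $\|(\nu-\lambda_X)^+\|\to0$. Choosing first $N$ and then $n$ gives (2.2). □

**4. The proofs of the theorems.**

**THE PROOF OF THEOREM 2.4.** A stationary policy with finite reward is $|r|$-escaping by lemma 3.5(i). It remains to prove the following statement, in which we include settled policies for later use:
$$w^\pi(\mu)\le S(\mu)\quad\text{if $\pi$ is $|r|$-escaping or settled.}\tag{4.1}$$

Assume $w^\pi(\mu)>-\infty$ and choose $n$ with $\mathbb E\sum_{t\ge n}r_t^+\le\varepsilon$. Apply lemma 3.5(ii) to $c=-r^-$. The policy that follows $\pi$ before time $n$ and the resulting $\phi$ afterwards earns at least $w^\pi(\mu)-2\varepsilon$. By lemma 3.3 it earns at most $S(\mu)$. □

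**THE PROOF OF THEOREM 2.5.** Let $\sigma$ be the policy of lemma 3.2 for $\varepsilon/3$. It visits each set $\{|v|\ge1/k\}$ finitely often. So $\{v\ne0\}$ is contained in a Borel set $Y$ that is transient for $\sigma$.

Choose $n$ with $\mathbb E^\sigma_\mu\sum_{t\ge n}r^+_t\le\varepsilon/3$, and apply lemma 3.4 with $c=-r^-$ and $\varepsilon/3$. We obtain a policy $\pi$ with $w^\pi(\mu)\ge V(\mu)-\varepsilon$ and $\int\delta\,dm<\infty$. In particular $m$ is $\sigma$-finite on $Y$.

The set $C$ of lemma 3.6 therefore meets $Y$ in an $m$-null set, which we remove from $C$. Then $C\subseteq\{v=0\}$. The entry law $\nu$ is idle by lemma 3.6 and belongs to $\mathcal M$ by (3.1), so it is critical.

The expected reward from time $\tau$ on is at most $\int v\,d\nu=0$. This gives the first inequality of the theorem. The second follows from lemma 3.1(ii). □

We record one consequence of the construction. Suppose that $\pi$ is followed until $\tau$ and is then continued by a policy that is $c$-escaping from $\nu$. Then the combined policy is $c$-escaping. Indeed, take Borel sets increasing to $X$ whose parts outside $C$ have finite $m$-measure, and intersect them with the sets $B_k$ of the continuation.

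**THE PROOF OF THEOREM 2.3.** We begin with (2.3). Since $V(\nu)=0$ for critical $\nu$, the left side is at least the right side. For the converse we may assume that the right side is finite. Continue the policy of theorem 2.5 from time $\tau$ by a stationary policy that earns at least $S(\nu)-\varepsilon$ from $\nu$. The combined policy is $|r|$-escaping, so (4.1) gives
$$S(\mu)\ge V(\mu)+S(\nu)-2\varepsilon .$$
This proves (2.3), and with it the equivalence of (a) and (b).

(b)⇒(d). Take a stationary $\phi$ with $w^\phi(\nu)\ge-\varepsilon$ and put $g(x)=\mathbb E_x^\phi\sum d_t$. Lemma 3.1(ii) gives $\int g\,d\nu\le\varepsilon$.

(d)⇒(c). Iteration gives $D^\phi(\nu)\le\varepsilon$, and $\phi$ is $d$-escaping by lemma 3.5(i).

(c)⇒(a). Continue the policy of theorem 2.5 by the one given in (c). The result is $d$-escaping and has total defect at most $2\varepsilon$. By lemma 3.5(ii),
$$\inf_{\phi\ \text{stationary}}D^\phi(\mu)=0\qquad\text{for all }\mu\in\mathcal M.\tag{4.2}$$

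A policy with small defect may still postpone its reward forever. To deal with this we use condition 1.1. Suppose that $S(\mu)<V(\mu)-3\eta$ for some $\mu\in\mathcal M$ and $\eta>0$. Put
$$\alpha=\sup\Big\{\mathbb E^\pi_\mu\sum_{t<n}r_t^+\ :\ \pi,\ n\ \text{ such that }\ \mathbb E^\pi_\mu\sum_{t<n}d_t<\eta\Big\}.$$
By (3.1), $\alpha<\infty$. Choose an admissible pair $(\pi,n)$ that gives more than $\alpha-\eta$.

By (4.2), we can continue from time $n$ with a stationary policy while keeping the total defect below $\eta$. By lemma 3.3, the resulting policy earns less than $V(\mu)-3\eta$. So (3.2) gives $\mathbb Ev(x_N)>2\eta$ for some $N\ge n$.

From time $N$ use instead a policy that is nearly optimal for the law of $x_N$. If it is accurate enough, the total defect remains below $\eta$ by lemma 3.1(ii), and the expected reward from time $N$ on exceeds $\eta$. Then $\mathbb E\sum_{N\le t<N'}r_t^+>\eta$ for some $N'$. We have found an admissible pair that gives more than $\alpha$, a contradiction. □

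**THE PROOF OF COROLLARY 2.6.** Let $Z$ be the set of states where $v=0$ and a conserving action exists. By (B), $Z$ is universally measurable and has a universally measurable conserving selector $\psi$.

Starting from $\mu_1=\mu$, alternate two phases.

1. From the law $\mu_k$, follow the policy of lemma 3.2 with accuracy $\varepsilon2^{-k}$ until $Z$ is entered.
2. Follow $\psi$ until $Z$ is left, and let $\mu_{k+1}$ be the exit law.

Since $v=0$ on $Z$, the first phase earns at least $V(\mu_k)-\varepsilon2^{-k}$. Let $\zeta$ be the duration of the second phase, and count time from its start. The defects in this phase vanish, so
$$\mathbb E\Big[\sum_{t<\zeta\wedge n}r_t+v(x_\zeta)1_{\{\zeta\le n\}}\Big]=0\qquad\text{for all }n.$$
The positive parts are bounded by (3.1), and hence so are the negative parts. Thus $\mu_{k+1}\in\mathcal M$, and the second phase earns $-V(\mu_{k+1})$.

Each second phase lasts at least one step, so the ends of the first phases tend to infinity. Summing up to these times shows that the resulting policy $\pi$ has $w^\pi(\mu)\ge V(\mu)-\varepsilon$.

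By lemma 3.1, $v(x_t)$ converges. The limit is zero, because either $Z$ is visited infinitely often or some first phase never ends. Hence $\{v\ne0\}$ is transient.

Let $C$ be as in lemma 3.6. Its complement is transient. The set $(C\cap\{v=0\})\setminus Z$ is $m$-null, since otherwise it would carry a nonzero critical measure, contrary to the hypothesis. So $X\setminus Z$ is transient and $\pi$ is settled. Now apply (4.1). □

**THE PROOF OF THEOREM 2.1.** Conditions (i) and (ii) are equivalent by theorem FS.

(i)⇒(iii). Let $C$ be a trap and $x\in C$. Let $\phi$ be stationary with $\mathbb E^\phi_x\sum d_t<\infty$. The inequality in (T1) also holds outside $C$. So $h(x_n)+\sum_{t<n}d_t$ is an $L^1$-bounded submartingale, and $h(x_n)$ converges almost surely.

Where the limit is positive, the trajectory eventually stays in $C$. Suppose it visits some state infinitely often. Then almost surely it visits every state of a closed recurrent class infinitely often. That class lies in $C$, and $\phi$ is conserving on it because $\sum d_t<\infty$. This contradicts (T2). The remaining trajectories with a positive limit have probability zero by (T3) and the Markov property.

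Thus $h(x_n)\to0$, and $\mathbb E^\phi_x\sum d_t\ge h(x)$. The last inequality is trivial for stationary policies with infinite defect. By lemma 3.1(ii), $s(x)\le v(x)-h(x)<v(x)$.

(iii)⇒(v). Form an auxiliary model with the same transitions and with rewards $-d$. Add at each state an action "quit", which has reward $-1$ and leads to a new absorbing state with zero reward. Let $-j$ be the stationary value of this model. Then $0\le j\le1$, and theorem FS gives
$$j(x)\le d(x,a)+P^aj(x),\qquad(x,a)\in\Gamma .\tag{4.3}$$

Suppose $b=\frac12\sup j>0$. We claim that $C=\{j>b\}$ is a trap. By (4.3), property (T1) holds with $h=(j-b)^+$. Property (T2) holds because $j=0$ on any set that is closed under conserving actions.

Suppose (T3) fails, and fix $\eta\in(0,b/3)$. For some $n$, the event in (T3) has positive probability jointly with $\sum_{t\ge n}d_t<\eta$. Lévy's zero–one law and (A) then give a state $y\in C$ and a policy $\sigma$ with $\mathbb P^\sigma_y(E)>1-\eta$, where
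$$E=\Big\{\text{no state is visited infinitely often, and }\sum_{t\ge0}d_t<\eta\Big\}.$$

Put $q_t=\mathbb P_y^\sigma(E\mid x_0,a_0,\dots,x_t,a_t)$. Follow $\sigma$, but quit instead of using $a_t$ at the first time when $q_t\le1/2$. By the maximal inequality for $1-q_t$, the probability of quitting is at most $2\eta$. The defects paid before quitting total at most $\eta$. If the policy never quits, then $E$ occurs almost surely, because $q_t\to1_E$.

This policy is therefore escaping in the auxiliary model, and it costs at most $3\eta$. Theorem 2.4 gives $j(y)\le3\eta<b$, although $y\in C$. So (T3) holds and $C$ is a trap.

Consequently (iii) implies $j=0$. For $\varepsilon<1$, theorem FS with $l=1$ gives a stationary $\phi$ whose expected cost $g$ in the auxiliary model is at most $\varepsilon$ at every state. Such a policy never quits, so $g=d+P^\phi g$. Hence $f=v-g$ satisfies (v).

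(v)⇒(i). The function $g=v-f$ satisfies condition (d) of theorem 2.3.

It remains to prove (2.1), which also gives the equivalence of (i) and (iv). We first show that a critical measure $\nu$ is carried by $I$.

Let $\nu(\{x\})=\beta>0$, and take $\lambda$ as in (2.2) with $\varepsilon<\beta$. Then $\lambda_X(x)\ge\beta-\varepsilon$. Start at $x$ and draw actions from the conditional laws of $\lambda$ given the state. Stop on returning to $x$. On arrival at $y\ne x$, kill the process with probability $(1-\lambda_X(y)/\lambda p(y))^+$.

By induction on the number of steps, the occupation measure of this process is at most $\lambda_X/\lambda_X(x)$. So the process ends almost surely. The probability of killing and the expected sum of $|r_t|$ are each at most $\varepsilon/(\beta-\varepsilon)$. Since $\varepsilon$ is arbitrary, Markov's inequality shows that $x$ is idle. Also $v(x)=0$, so $x\in I$.

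Theorem FS with $l=u+1$ gives $S(\nu)=\int s\,d\nu$. By (2.3), the left side of (2.1) is therefore at most the right side. The opposite inequality holds because $v=0$ on $I$. □

**5. Examples.** In all three examples $v=0$.

**EXAMPLE 5.1** (the role of (T3)). Let $X=\{0,1,\dots\}$. Action $a\in\{1,2,\dots\}$ has reward $-2^{-a}$. Whatever the action, the state moves from $x$ to $x+1$ with probability $q\in(0,1)$, and otherwise to $\max(x-1,0)$.

For $q\le1/2$ the walk is recurrent, so $X$ is a trap with $h=1$ and $s\neq v$. For $q>1/2$ every policy is escaping, and $s=v$ by theorem 2.4. The defects are the same in both cases, and there are no conserving actions.

**EXAMPLE 5.2** (in Borel models measures cannot be replaced by states). Let the state move on the circle by a fixed irrational rotation, and let action $a\in\{1,2,\dots\}$ have reward $-2^{-a}$. Add a state $x_*$ with a single action, which has reward $0$ and sends the process to a uniformly distributed point of the circle.

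No state is ever revisited, so no state is idle. On the circle $s=0$, since along any one orbit a Borel stationary policy can make the total cost arbitrarily small. But by the ergodic theorem every stationary policy has $w^\phi=-\infty$ almost everywhere. Thus Lebesgue measure $\nu$ is critical and $S(\nu)=-\infty$. Moreover
$$s(x_*)=-\infty,\qquad Ts(x_*)=v(x_*)=0 .$$
So the equation $s=Ts$ of theorem FS does not extend to Borel models.

**EXAMPLE 5.3** (there is no Borel criterion). Let $X$ be the set of finite sequences of integers, and let $F\subseteq X$ be a nonempty tree. From any state one may move to the root, or to any child that belongs to $F$. Each move is made at a cost $2^{-k}$, with $k\ge1$ chosen freely.

If $F$ has an infinite branch, a stationary policy can follow it at arbitrarily small total cost, and $s=0$. Otherwise every stationary trajectory is eventually periodic, and $s=-\infty$.

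The trees with an infinite branch form an analytic set that is not Borel [12, sect. 27]. Hence the property $s=v$ is not a Borel function of the data, even for countable deterministic models with $v=0$. In particular, the finite test of corollary 2.2 has no countable-state analogue built from countably many Borel conditions on $p$, $r$ and $v$.
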